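# Minimal Peer Prediction without Identical Tasks: Exact Truthfulness for Log-Linear Priors

Claude

*Autonomous unpublished manuscript*

Crowdsourced tasks have visible features, and these features change what a worker expects others to report. Peer prediction mechanisms that learn the prior from reports typically require a priori identical tasks, and waiting for a feature vector to repeat can take exponentially many tasks. We show that repetition is unnecessary for log-linear priors. Suppose that tasks are independent, that signals are binary and positively correlated within a task, and that each agent's signal prior is a logistic function, with private coefficients, of $k$ features in $\{0,\dots,B\}$. We give an exactly truthful mechanism that asks each agent for one signal and needs no lower bound on how much a signal changes her belief. Its incentives are strict on all but $O(k\log(2kB))$ tasks. With two agents per task, no minimal mechanism that is truthful for all such beliefs has strict incentives on any further task, or guarantees larger incentives within the same payment range. For binary features, the worst-case number of exceptional tasks is $(\frac12+o(1))\,k\log_2 k$. For any fixed number of signals and log-linear joint distributions, a second mechanism reproduces the incentives of classical peer prediction, up to a positive factor, on all but $O(k\log(2kB))$ tasks.

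## 1. INTRODUCTION

We study a setting with many tasks, no two of which need look alike. For example, a worker who judges whether a web page is suitable for advertisers also sees its language, topic and type of host. These features are public, and they affect her prior. Following Witkowski and Parkes [2013], we call a task a *world*, let each agent report on a single world, and allow every agent her own subjective beliefs. A mechanism is *minimal* if it asks only for the agent's signal.

Witkowski and Parkes learn the signal prior as the empirical frequency of reports in other worlds. This fails when worlds have different priors. The obvious repair is to fit a regression, but a fitted prior is in general biased, and an agent whose signal moves her belief by less than the bias will misreport. The question is whether the prior of a world that resembles no other can be learned without giving up truthfulness.

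Our main result is that this is possible for log-linear priors. For binary signals and logistic priors over $k$ features in $\{0,\dots,B\}$, we also determine exactly what it costs.

- **Truthfulness.** *Conditional peer shadowing* is truthful for every number of worlds. Its incentives in a world are strict precisely when that world's feature vector is a signed sum of the feature vectors of some other worlds (Theorem 4.2).
- **Optimality.** With two agents per world, every truthful minimal mechanism leaves the agents in the remaining worlds indifferent. For every coefficient vector, our mechanism guarantees the largest possible incentive with payments in $[0,1]$ (Theorem 4.3).
- **Sample complexity.** The worst-case number of worlds without strict incentives equals the largest number of feature vectors with distinct subset sums. This is $\Theta(k\log(2kB))$, and for binary features it is given by the classical coin-weighing problem (Theorem 4.4).
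- **Size of incentives.** If signal priors lie in $[\kappa,1-\kappa]$, then all but $O\big(\frac{k}{\kappa\delta^2}\log\frac{kB}{\kappa\delta}\big)$ worlds receive a $1-\delta$ fraction of the incentive available to a designer who knows the signal priors. The exceptional worlds do not depend on anyone's beliefs (Theorem 4.6).

We then treat any number of signals and agents who need not be alike. If the joint distribution of the two signals in a world is log-linear, reports from other worlds can be converted into exact samples from an agent's own posteriors. This recovers classical peer prediction without knowledge of the coefficients (Theorem 5.2).

Section 2 describes the model, and Section 3 reviews peer shadowing and subset sums. Section 4 presents the binary mechanism and its analysis, including real-valued features and a non-logistic family for which the problem is exponentially harder. Section 5 presents the multi-signal mechanism, and Section 6 discusses limitations and open problems.

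### Related Work

The classical peer prediction method [Miller et al. 2005] allows arbitrary differences between tasks, but the designer must know the prior of each.

Multi-task mechanisms reduce or remove this knowledge by assuming a priori identical tasks [Dasgupta and Ghosh 2013; Kamble et al. 2015; Radanovic et al. 2016; Shnayder et al. 2016; Kong 2020; Schoenebeck and Yu 2021]. Work on their limits and sample complexity makes the same assumption [Zheng et al. 2021; Aznag et al. 2026; Kong 2026]. Such mechanisms can be run separately for each feature vector, but with $k$ binary features this can leave $2^k$ worlds without a partner.

Mandal et al. [2016] study heterogeneous tasks under the assumption that an agent uses one strategy for all tasks. Their mechanism either knows the distributions, or estimates them from many reports per task type and is then approximately truthful. Liu and Chen [2017] use features to train a classifier that replaces the peer, in a model with a ground-truth label. Zhang et al. [2025] score agreement conditional on a side signal held by the designer, and Yu and Zhang [2026] penalize agreement with such signals. To our knowledge, no earlier minimal mechanism is exactly truthful, with strict incentives, for an unknown logistic prior when all feature vectors are distinct.

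Our tools have statistical origins. Conditioning on the sufficient statistic of a logistic model goes back to Cox [1958], and our optimality proof adapts the completeness argument of Lehmann and Scheffé [1950]. The entropy increment in Lemma 4.5 is familiar from random walks [Kaimanovich and Vershik 1983]. The sampler in Section 5 combines rejection in the manner of von Neumann [1951] with the reuse of a sufficient statistic, an idea that Axelrod et al. [2024] apply to approximate sample amplification.

The closest work is that of Witkowski and Parkes [2013], whose model is the case of a single constant feature. Their analysis uses a known lower bound $b$ on belief change and $O(b^{-2}\log(1/b))$ worlds. For identical worlds, the linear score of Dasgupta and Ghosh [2013] already shows how to avoid $b$. Our contribution concerns worlds that differ.

## 2. MODEL

There are $n$ worlds with two agents each. World $w$ has a public feature vector $z_w\in\{0,\dots,B\}^k$, where $k,B\ge1$. Agent $i$ observes a signal $S_i\in\{0,1\}$, also written $\{l,h\}$, and submits a report $x_i\in\{0,1\}$. The other agent in her world is her *peer* $j$. The positive results of Section 4 also hold with more agents per world, by choosing any one as the peer.

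As in Witkowski and Parkes [2013], a prior for a single world is *admissible* if it has finitely many states, at least two, each with positive probability, and signals are i.i.d. given the state. The probability of a high signal must lie in $(0,1)$ and differ between states.

For two agents, only two numbers matter: the signal prior $p_w=\Pr(S_i=h)$ and the covariance $c_w$ of the two signals. Admissibility implies $0<c_w<p_w(1-p_w)$. Every such value occurs. To see this, take two states with probabilities $p_w$ and $1-p_w$, and signal probabilities $p_w+\lambda(1-p_w)$ and $p_w-\lambda p_w$, where $0<\lambda<1$. Then $c_w=\lambda^2p_w(1-p_w)$.

The posteriors $q_s=\Pr(S_j=h\mid S_i=s)$ are

$$q_h=p_w+\frac{c_w}{p_w},\qquad q_l=p_w-\frac{c_w}{1-p_w}. \tag{1}$$

*Definition 2.1 (Belief type).* A belief type assigns an admissible prior to each world, treats the worlds as independent, and has a coefficient vector $\theta\in\mathbb R^k$ such that

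$$\operatorname{logit}p_w:=\ln\frac{p_w}{1-p_w}=\langle\theta,z_w\rangle\qquad\text{for all }w. \tag{2}$$

Belief types are private and may differ between agents. Only the signal priors are constrained by (2). States and covariances may vary arbitrarily from world to world.

A minimal mechanism pays agent $i$ an amount $u_i(x)$ that depends on the reports and the features. For a randomized mechanism, $u_i$ denotes the expected payment. Let

$$D=u_i(1,S_{-i})-u_i(0,S_{-i})$$

be her gain from reporting high when all others are truthful. Her *incentives*, computed under her own belief type, are

$$\Delta_i(h)=E[D\mid S_i=h],\qquad \Delta_i(l)=-E[D\mid S_i=l].$$

*Definition 2.2 (Truthfulness).* A mechanism is *truthful* if $\Delta_i(s)\ge0$ for every agent, belief type and signal. It is *strict in world $w$* if these inequalities are all strict for the agents in $w$.

This is ex post subjective incentive compatibility [Witkowski and Parkes 2012]. It also covers an agent who is uncertain about $\theta$, because her incentive is an average of the incentives of belief types.

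## 3. PRELIMINARIES

We first derive the known-prior benchmark and then collect some facts about subset sums.

### 3.1. Peer Shadowing

Peer shadowing scores the forecast $p_w+d$ or $p_w-d$, according to the agent's report, with the quadratic rule $R_q(y,x_j)=1-(y-x_j)^2$. The two scores differ by $4d(x_j-p_w)$. Up to scaling and a term that does not depend on $x_i$, the payment is therefore

$$U(x_i,x_j;p)=\frac12+\frac{(2x_i-1)(x_j-p)}{2\max(p,1-p)}\in[0,1], \tag{3}$$

evaluated at $p=p_w$.

LEMMA 3.1. *Fix a minimal mechanism, an agent $i$ in world $w$, and a belief type.*

*(a) If her incentives are nonnegative for every value of $c_w$, with the rest of the belief type held fixed, then $E[D]=0$.*

*(b) If $D$ is any function of the other agents' signals with $E[D]=0$, then*

$$\Delta_i(s)=\frac{|q_s-p_w|}{p_w(1-p_w)}\,E[D\,S_j]. \tag{4}$$

PROOF. Let $D_a=E[D\mid S_j=a]$, which does not depend on $c_w$. Since worlds are independent,

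$$E[D\mid S_i=s]=q_sD_1+(1-q_s)D_0.$$

In (a), this is nonnegative for $s=h$ and nonpositive for $s=l$. By (1), both expressions tend to $E[D]$ as $c_w\to0$.

In (b), subtracting $p_wD_1+(1-p_w)D_0=0$ gives $E[D\mid S_i=s]=(q_s-p_w)(D_1-D_0)$. The same equation gives $D_1-D_0=D_1/(1-p_w)$, and $D_1=E[DS_j]/p_w$. □

If payments lie in $[0,1]$ and $E[D]=0$, then $E[DS_j]=-E[D(1-S_j)]\le\min(p_w,1-p_w)$. A designer who knows the signal priors, but not the covariances, can therefore provide an incentive of at most

$$\Delta_i^*(s)=\frac{|q_s-p_w|}{p_w(1-p_w)}\min(p_w,1-p_w). \tag{5}$$

Payment (3) attains this bound.

### 3.2. Distinct Subset Sums

Let $N(k,B)$ be the largest length of a list of vectors in $\{0,\dots,B\}^k$ whose subset sums are all distinct. For $B=1$, determining this number is the coin-weighing problem.

THEOREM 3.2. *[Erdős and Rényi 1963; Lindström 1965; Cantor and Mills 1966] The least number of rows of a 0/1 matrix with $n$ columns and $2^n$ distinct sums of subsets of columns is $(2+o(1))\,n/\log_2n$. Equivalently, $N(k,1)=(\frac12+o(1))\,k\log_2k$.*

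LEMMA 3.3. *If $K\ge1$ and $0\le x\le K\ln(xB+1)$, then $x\le2K\ln(2KB)$. Moreover, $N(k,B)=\Theta(k\log(2kB))$.*

PROOF. Apply $\ln y\le y/a+\ln a-1$ with $y=xB+1$ and $a=2KB$. This gives $x\le x/2+K\ln(2KB)$, which is the first claim.

Counting the possible subset sums gives $2^N\le(NB+1)^k$. The first claim with $K=k/\ln2$ then gives $N\le3k\ln(3kB)$. For the lower bound, multiply each unit vector by each power of two up to $B$. This shows $N(k,B)\ge k(\lfloor\log_2B\rfloor+1)$. In addition, $N(k,B)\ge N(k,1)$, to which Theorem 3.2 applies. □

## 4. CONDITIONAL PEER SHADOWING

Agents with different coefficients disagree about the probability of a signal profile. They agree, however, that two profiles with the same feature totals are equally likely. Conditioning on these totals turns their subjective priors into a common prior that the mechanism knows.

### 4.1. Mechanism

The *Conditional Peer Shadowing Mechanism* collects all reports in private. It then scores each agent $i$, in world $w$ and with peer $j$, as follows:

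(1) Set $y_w=x_j$. For every other world $v$, let $y_v$ be the report of one agent in $v$, designated in advance.

(2) Compute $t=\sum_vy_vz_v$. The *fiber* of $t$ is the set of all $y'\in\{0,1\}^n$ with $\sum_vy'_vz_v=t$.

(3) Let $\hat p_w$ be the fraction of the vectors $y'$ in this fiber that have $y'_w=1$.

(4) Pay $U(x_i,x_j;\hat p_w)$.

With a single constant feature, $\hat p_w$ is the empirical frequency of high reports. Unlike in Witkowski and Parkes [2013], the peer's report is included. This inclusion is what makes $\hat p_w$ unbiased for general features.

*Example:* There are two topics and two languages, each with an indicator feature, and one world for each combination. All four priors may differ, but $z_{11}+z_{22}=z_{12}+z_{21}$. The only fiber with more than one element consists of the two checkerboard patterns. If the four reference reports form a checkerboard, the agent receives 1 for agreeing with her peer and 0 for disagreeing. Otherwise she receives $1/2$.

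Dynamic programming over partial sums computes $\hat p_w$ with $O(n(nB+1)^k)$ arithmetic operations.

### 4.2. Analysis

*Definition 4.1 (Supported world).* A *relation* is a vector $a\in\{-1,0,1\}^n$ with $\sum_va_vz_v=0$. World $w$ is *supported* if some relation has $a_w\ne0$.

We write $Y$ for the vector of signals of the agents chosen in step (1), so that $Y_w=S_j$. We also write $T=\sum_vY_vz_v$.

THEOREM 4.2 (TRUTHFULNESS). *Conditional peer shadowing is truthful for the belief types of Definition 2.1, with incentives*

$$\Delta_i(s)=\frac{|q_s-p_w|}{p_w(1-p_w)}\,E\big[\min(\hat p_w,1-\hat p_w)\big]. \tag{6}$$

*It is strict in every supported world. Reports from unsupported worlds affect no payment.*

PROOF. By (2), $\Pr(Y=y)$ is proportional to $\exp\langle\theta,\sum_vy_vz_v\rangle$. Given $T$, the vector $Y$ is therefore uniform on its fiber, and $\hat p_w=E[Y_w\mid T]$ for every belief type. Since $D=(Y_w-\hat p_w)/\max(\hat p_w,1-\hat p_w)$, we have

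$$E[D\mid T]=0,\qquad E[DY_w\mid T]=\min(\hat p_w,1-\hat p_w).$$

Lemma 3.1(b) gives (6).

Every nonempty fiber has positive probability. Hence (6) is positive exactly when some fiber contains two vectors that differ at $w$. The difference of two such vectors is a relation. Conversely, the positive and negative parts of a relation with $a_w\ne0$ are two such vectors.

Finally, the fiber containing $y$ consists of the $y'\in\{0,1\}^n$ for which $y'-y$ is a relation. Relations vanish on unsupported worlds. Thus $\hat p_w$, for supported $w$, depends only on the supported coordinates of $y$. For unsupported $w$ we have $\hat p_w=x_j$, and the payment is $1/2$. □

Truthfulness does not require exact counting. One can instead start at $y$, run a fixed number of steps of a Markov chain that preserves the uniform distribution on each fiber, and use coordinate $w$ of the result $y'$ in place of $\hat p_w$. Then $E[D]=0$ and $E[DY_w]=\Pr(Y_w=1,Y'_w=0)\ge0$. As in the exact tests of Besag and Clifford [1989], slow mixing costs power but not validity.

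We next compare our mechanism with all minimal mechanisms, including those that use both reports from every other world.

THEOREM 4.3 (OPTIMALITY). *With two agents per world, consider any minimal mechanism that is truthful for all belief types of Definition 2.1, and an agent $i$ in world $w$.*

*(a) If $w$ is unsupported, her incentives are zero for every belief type.*

*(b) Suppose payments lie in $[0,1]$. Fix $\theta$, $c_w$ and a signal $s$. The infimum of $\Delta_i(s)$ over the covariances of the other worlds is at most the right-hand side of (6).*

PROOF. For $v\ne w$, put $e_v=p_v(1-p_v)-c_v$. The signal pairs $11,10,01,00$ in world $v$ have probabilities

$$p_v-e_v,\qquad e_v,\qquad e_v,\qquad 1-p_v-e_v.$$

Consequently, $E[D]$ is a polynomial $\Gamma(p,e)$ that is affine in each of $p_1,\dots,p_n$. Replacing $p_w$ by $q_s$ in this polynomial gives $E[D\mid S_i=s]$.

Write $p(\theta)$ for the vector of signal priors. For each $\theta$, Lemma 3.1(a) gives $\Gamma(p(\theta),e)=0$ on an open box of vectors $e$. Since $\Gamma$ is a polynomial,

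$$\Gamma(p(\theta),e)=0\qquad\text{for all }\theta\in\mathbb R^k\text{ and all }e\in\mathbb R^{n-1}. \tag{7}$$

Define $D_e(y)=\Gamma(y,e)$ for $y\in\{0,1\}^n$. Because $\Gamma$ is affine in each $p_v$, the variable $D_e(Y)$ has the same expectation as $D$, both unconditionally and given $S_i$. We may therefore compute the incentives by applying (4) to $D_e(Y)$.

After clearing the normalizing constant, (7) reads

$$\sum_t e^{\langle\theta,t\rangle}\sum_{y\text{ in the fiber of }t}D_e(y)=0\qquad\text{for all }\theta.$$

Distinct exponentials are linearly independent, so every inner sum vanishes. That is, $E[D_e(Y)\mid T]=0$.

If $w$ is unsupported, then $Y_w$ is a function of $T$, and so $E[D_e(Y)Y_w]=0$. This proves (a).

For (b), let $e\to0$ through admissible values. The incentive is continuous in $e$. The number $D_0(y)$ is the value of $D$ when the peer reports $y_w$ and both agents in each other world $v$ report $y_v$. Hence $|D_0|\le1$, and

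$$E[D_0(Y)Y_w\mid T]=-E[D_0(Y)(1-Y_w)\mid T]\le\min(\hat p_w,1-\hat p_w).$$

By (4), the limit of the incentive is at most (6). □

The incentive (6) does not depend on the covariances of other worlds. Conditional peer shadowing thus attains the best guarantee for all agents and all $\theta$ simultaneously.

THEOREM 4.4 (SAMPLE COMPLEXITY). *In the model of Section 2, for any number of worlds and any features, conditional peer shadowing is strict in all but at most $N(k,B)$ worlds. There is a collection of $N(k,B)$ worlds on which every truthful minimal mechanism leaves every agent indifferent. The number $N(k,B)$ is $\Theta(k\log(2kB))$, and it is $(\frac12+o(1))\,k\log_2k$ for $B=1$.*

PROOF. The feature vectors of the unsupported worlds have distinct subset sums, since two equal sums would give a nonzero relation among them. Conversely, a list with distinct subset sums has no nonzero relation, so all its worlds are unsupported. The claims now follow from Theorems 4.2 and 4.3(a), Theorem 3.2 and Lemma 3.3. □

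For example, with 30 binary features the inequality $2^N\le(N+1)^{30}$ gives $N\le236$. There are more than a billion possible feature vectors, yet at most 236 worlds lack strict incentives.

### 4.3. The Size of the Incentives

Strict incentives could still be very small. We now show that they are nearly as large as with known signal priors, outside a set of worlds whose size does not grow with $n$.

We write $\mathrm{TV}(X,X')$ for the total variation distance between the laws of $X$ and $X'$. It is jointly convex, and it does not increase when the same independent summand is added to both arguments. The following lemma is stated for general alphabets because Section 5 uses it too.

LEMMA 4.5 (SMOOTHING). *Let $\mathcal Y$ be a set of size $M\ge2$, and let $\tau_v:\mathcal Y\to\{0,\dots,B\}^k$ be given for each world $v$. Fix an integer $r\ge1$, $\kappa\in(0,1/M]$ and $\delta\in(0,1)$, and put $K=kr/(\kappa\delta^2)$. There is a set $G$ of worlds, omitting at most $2K\ln(2KB)$ of them, with the following property.*

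*Let $Y_1,\dots,Y_n$ be any independent variables that take each value in $\mathcal Y$ with probability at least $\kappa$. Let $w\in G$, let $V\supseteq G$ be a set of worlds, and let $J$ contain each world of $V\setminus\{w\}$ independently with probability $1/r$. Put $T_J=\sum_{v\in J}\tau_v(Y_v)$. Then, for all $y,y'\in\mathcal Y$,*

$$E_J\Big[\mathrm{TV}\big(T_J+\tau_w(y),\,T_J+\tau_w(y')\big)\Big]\le\delta,$$

*where the distance is computed with $J$ held fixed.*

PROOF. We first construct $G$ using uniform variables. Let $X_1,\dots,X_n$ be independent and uniform on $\mathcal Y$, and write $W_R=\sum_{v\in R}\tau_v(X_v)$. For a set $A$ of worlds, let $R(A)$ contain each element of $A$ independently with probability $\alpha=M\kappa/r$. Put

$$d_w(R;y,y')=\mathrm{TV}\big(W_R+\tau_w(y),\,W_R+\tau_w(y')\big).$$

Call $A$ *good* if $E[d_w(R(A\setminus\{w\});y,y')]\le\delta$ for all $w\in A$ and all $y,y'$. Additional independent summands cannot increase $d_w$, so a union of good sets is good. Let $G$ be the largest good set, and let $C$ be its complement.

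To bound $|C|$, let $H$ denote entropy in nats and define

$$\Phi(A)=E\big[H(W_{R(A)})\big]\le k\ln(|A|B+1),$$

where the entropy is computed with $R(A)$ held fixed. Put $\varepsilon=\kappa\delta^2/r=k/K$, and suppose that $\varepsilon|C|>\Phi(C)$. Choose $A\subseteq C$ to maximize $\varepsilon|A|-\Phi(A)$. The maximum is positive, so $A$ is nonempty. For $w\in A$ and $R=R(A\setminus\{w\})$, maximality gives

$$\varepsilon\ \ge\ \Phi(A)-\Phi(A\setminus\{w\})=\alpha\,E\big[H(W_R+\tau_w(X_w))-H(W_R)\big]. \tag{8}$$

Fix $R$. Let $P_y$ be the law of $W_R+\tau_w(y)$, and let $\bar P$ be the average of these laws. The entropy difference in (8) equals $\frac1M\sum_y\mathrm{KL}(P_y\|\bar P)$. For $y\ne y'$, Pinsker's inequality and the triangle inequality bound it from below by

$$\frac2M\Big(\mathrm{TV}(P_y,\bar P)^2+\mathrm{TV}(P_{y'},\bar P)^2\Big)\ \ge\ \frac1M\,d_w(R;y,y')^2.$$

Thus $E[d_w^2]\le M\varepsilon/\alpha=\delta^2$, and $A$ is good by Jensen's inequality. This contradicts the choice of $G$. Hence $|C|\le\Phi(C)/\varepsilon\le K\ln(|C|B+1)$, and Lemma 3.3 gives the stated bound.

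It remains to pass from $X$ to $Y$. We can generate each $Y_v$ by tossing a coin, using $X_v$ with probability $M\kappa$, and otherwise drawing independently from a residual distribution. Given $J$ and the coins, $T_J$ is $W_R$ plus an independent remainder, where $R$ consists of the worlds of $J\cap G$ that use $X_v$. This set is distributed as $R(G\setminus\{w\})$. The claim follows from convexity and the goodness of $G$. □

THEOREM 4.6 (LARGE INCENTIVES). *In the model of Section 2, fix $\kappa\in(0,\frac12]$ and $\delta\in(0,\frac12]$, and put $K=k/(\kappa\delta^2)$. There is a set $G$, determined by the features, $\kappa$ and $\delta$, that omits at most $2K\ln(2KB)$ worlds and has the following property. For every belief type with all signal priors in $[\kappa,1-\kappa]$, conditional peer shadowing gives each agent in $G$*

$$\Delta_i(s)\ge(1-\delta)\,\Delta_i^*(s).$$

*This holds whether the mechanism is run on all worlds or on $G$ alone. Conversely, there is a collection of $k\lfloor1/(4\delta^2)\rfloor$ worlds on which no truthful minimal mechanism with payments in $[0,1]$ gives this guarantee to any agent.*

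PROOF. Let $P_0$ and $P_1$ be the laws of $T$ given $Y_w=0$ and $Y_w=1$. Then

$$\begin{aligned}E[\min(\hat p_w,1-\hat p_w)]&=\sum_t\min\big(p_wP_1(t),(1-p_w)P_0(t)\big)\\&\ge\min(p_w,1-p_w)\big(1-\mathrm{TV}(P_0,P_1)\big).\end{aligned}$$

Lemma 4.5 with $r=1$ and $\tau_v(y)=yz_v$ gives $\mathrm{TV}(P_0,P_1)\le\delta$ for $w\in G$. Comparing (6) with (5) proves the first claim.

For the converse, take $g=\lfloor1/(4\delta^2)\rfloor$ copies of each unit vector, and let $\theta=0$. Then $\hat p_w$ is the mean of $g$ fair bits. The ratio of (6) to (5) is $1-E|Z|/g$, where $Z$ is a sum of $g$ independent fair signs. By Hölder's inequality,

$$E|Z|\ge\frac{(EZ^2)^{3/2}}{(EZ^4)^{1/2}}\ge\sqrt{g/3}.$$

The ratio is therefore at most $1-1/\sqrt{3g}<1-\delta$, and Theorem 4.3(b) applies. □

Running the mechanism on $G$ alone is useful when observing a signal is costly. The value of observing is $\min(p_w\Delta_i(h),(1-p_w)\Delta_i(l))$, so it also retains a $1-\delta$ fraction of its benchmark. Moreover, no agent's incentive then relies on reports from outside $G$.

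### 4.4. Other Families of Priors

A lower bound on belief change allows the mechanism to tolerate small departures from (2). In particular, it pays for rounding real-valued features.

PROPOSITION 4.7. *Suppose that each agent's posteriors satisfy $|q_s-p_w|\ge b$, and replace (2) by*

$$\sum_v\big|\operatorname{logit}p_v-\langle\theta,z_v\rangle\big|<4b.$$

*Then conditional peer shadowing remains truthful, and strict in every supported world. Consequently, for logistic priors with features in $[0,1]^k$, coefficients with $\|\theta\|_1\le L$ for a known $L\ge1$, and known belief change bound $b$, there is a truthful minimal mechanism that is strict in all but $O(k\log(knL/b))$ worlds.*

PROOF. Put $\eta_v=\operatorname{logit}p_v-\langle\theta,z_v\rangle$ and $\beta_s=\operatorname{logit}q_s-\operatorname{logit}p_w$. The logit has derivative at least 4, so $\beta_h\ge4b$ and $\beta_l\le-4b$.

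Given $S_i=s$, the probability of $y$ within a fiber is proportional to $\exp(\beta_sy_w+\sum_v\eta_vy_v)$. The sum varies by less than $4b$ over $\{0,1\}^n$. After a high signal, every vector in the fiber with $y_w=1$ is thus more likely than every vector with $y_w=0$. It follows that $\Pr(Y_w=1\mid T,S_i=h)>\hat p_w$ whenever $0<\hat p_w<1$. After a low signal the inequality is reversed. On all other fibers, $D=0$. This proves the first claim.

For real features, take $B=\lceil nL/b\rceil$, round $Bz_v$ to the nearest integer vector, and use coefficients $\theta/B$. The total error is at most $nL/(2B)<4b$. At most $N(k,B)$ worlds are unsupported. □

Without such a bound, having few parameters is not enough. The following family is the standard complementary log-log model.

PROPOSITION 4.8. *In the model of Section 2, replace (2) by $p_w=1-\exp(-e^{\langle\theta,z_w\rangle})$. If the feature vectors are distinct and nonzero, then every truthful minimal mechanism leaves every agent indifferent. In particular, this can happen with $(B+1)^k-1$ worlds.*

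PROOF. The derivation of (7) does not use the form of $p(\theta)$. Fix $e$, and expand $\Gamma(\cdot,e)$ in the monomials $\prod_{v\in A}(1-p_v)$. Choose $u$ so that the numbers $a_v=\langle u,z_v\rangle$ are positive and distinct. Along $\theta=xu$, the monomials equal $\exp(-\sum_{v\in A}e^{a_vx})$.

As $x\to\infty$, the ratio of any two distinct monomials tends to $0$ or $\infty$, so they are linearly independent. Hence $\Gamma$ vanishes identically, and so does $E[D\mid S_i=s]$. □

## 5. THE SIMULATED PEER PREDICTION MECHANISM

We now let signals take values in $[m]=\{1,\dots,m\}$, with $m\ge2$. Each world $w$ has a public feature map $\tau_w:[m]^2\to\{0,\dots,B\}^k$. A *log-linear belief type* is a private vector $\theta\in\mathbb R^k$. Under it, worlds are independent, and the signal pair $Y_w$ of world $w$ satisfies

$$\Pr\big(Y_w=(a,c)\big)\propto\exp\langle\theta,\tau_w(a,c)\rangle. \tag{9}$$

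In contrast to Definition 2.1, this constrains the whole joint distribution. It requires neither symmetry between the two agents nor any pattern of correlation, and the features may describe the agents as well as the task.

We describe the payment of the first agent $i$ in world $w$. The second is treated by exchanging the coordinates. After signal $a$, her posterior on the peer's signal is

$$Q_a(c)\propto\exp\langle\theta,\tau_w(a,c)\rangle.$$

Classical peer prediction with the quadratic rule would pay her

$$\tfrac13\big(1+2Q_{x_i}(x_j)-\|Q_{x_i}\|^2\big). \tag{10}$$

Under (10), reporting $a'$ after observing $a$ loses $\frac13\|Q_a-Q_{a'}\|^2$ in expectation. Two independent samples from $Q_{x_i}$ give a standard unbiased estimate of (10). The difficulty is to obtain such samples when no other world has this distribution.

### 5.1. Mechanism

The following *conversion* takes a set $J$ of other worlds and a signal $a$, and either outputs a signal or fails.

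Let $\nu(t)$ be the number of signal profiles of the worlds in $J$ whose features sum to $t$. Define

$$\xi(c)=\tau_w(a,c)-\tau_w(a,1),\qquad \pi(c\mid t)=\frac{\nu(t-\xi(c))}{\sum_{c'}\nu(t-\xi(c'))},$$

$$\psi(u,c)=\nu(u+\xi(c))\,\pi(c\mid u+\xi(c)).$$

Since $\xi(1)=0$, the denominator of $\pi$ is positive whenever $\nu(t)>0$. Where the denominator is zero, let $\pi$ be uniform.

(1) Compute the total $T$ of the features of the reported pairs in $J$.

(2) Draw $C$ from $\pi(\cdot\mid T)$, and put $U=T-\xi(C)$.

(3) Output $C$ with probability $\min_c\psi(U,c)/\psi(U,C)$. Otherwise, fail.

None of these steps uses $\theta$. The *Simulated Peer Prediction Mechanism* collects all reports in private and scores agent $i$ as follows:

(1) Assign each other world independently and uniformly to one of $2m$ blocks, labeled $(a,1)$ and $(a,2)$ for $a\in[m]$.

(2) Run the conversion on each block $(a,\ell)$ with signal $a$, using independent randomness. Call the output $C_{a,\ell}$.

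(3) If any conversion fails, pay $1/2$. Otherwise, pay

$$\tfrac13\Big(1+2\cdot\mathbf 1[x_j=C_{x_i,1}]-\mathbf 1[C_{x_i,1}=C_{x_i,2}]\Big)\in[0,1].$$

### 5.2. Analysis

LEMMA 5.1 (EXACT CONVERSION). *Fix $J$, $a$ and a log-linear belief type, and suppose that the reports in $J$ are truthful. The conversion outputs $c$ with probability $A\,Q_a(c)$, where $A$ does not depend on $c$ and*

$$A\ \ge\ 1-\frac{\sum_cQ_a(c)\,\mathrm{TV}(T,T+\xi(c))}{\min_cQ_a(c)}. \tag{11}$$

PROOF. Write $Q=Q_a$. By (9), there are constants $Z$ and $Z'$ such that $T$ has law $\lambda(t)=\nu(t)e^{\langle\theta,t\rangle}/Z$, and $Q(c)=e^{\langle\theta,\xi(c)\rangle}/Z'$. The pair $(U,C)$ has law

$$\mu(u,c)=\lambda(u+\xi(c))\,\pi(c\mid u+\xi(c))=\frac{Z'}{Z}\,e^{\langle\theta,u\rangle}\,\psi(u,c)\,Q(c).$$

The acceptance step replaces $\psi(u,c)$ by $\min_{c'}\psi(u,c')$. Summing over $u$, the probability of output $c$ is $A\,Q(c)$, where

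$$A=\sum_u\min_{c'}\frac{\mu(u,c')}{Q(c')}.$$

To bound $A$, let $C^*$ have law $Q$, independently of $T$, and put $T^+=T+\xi(C^*)$. Then

$$\Pr(C^*=c,\,T^+=t)=\frac{\nu(t-\xi(c))\,e^{\langle\theta,t\rangle}}{ZZ'},$$

so $\pi(\cdot\mid t)$ is the conditional law of $C^*$ given $T^+=t$. If step (2) of the conversion were applied to $T^+$ instead of $T$, it would therefore produce a pair with the law $\lambda\otimes Q$ of $(T,C^*)$. Applying the same randomized map to two inputs cannot increase their distance. Hence

$$\mathrm{TV}(\mu,\lambda\otimes Q)\le\mathrm{TV}(T,T^+)\le\sum_cQ(c)\,\mathrm{TV}(T,T+\xi(c)).$$

For each $u$, we also have

$$\min_c\frac{\mu(u,c)}{Q(c)}\ \ge\ \lambda(u)-\frac{\sum_c\big(\lambda(u)Q(c)-\mu(u,c)\big)_+}{\min_cQ(c)}.$$

Summing over $u$ gives $A\ge1-\mathrm{TV}(\mu,\lambda\otimes Q)/\min_cQ(c)$, which proves (11). □

THEOREM 5.2. *Consider log-linear belief types (9). Under simulated peer prediction, when all others are truthful, an agent $i$ who observes $a$ and reports $a'$ loses in expectation exactly*

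$$A_i(\theta)\cdot\tfrac13\|Q_a-Q_{a'}\|^2, \tag{12}$$

*where $A_i(\theta)\in[0,1]$ does not depend on $a$ or $a'$. The mechanism is therefore truthful.*

*Moreover, fix $\kappa\in(0,1/m^2]$ and $\delta\in(0,1)$, and put $K=8km^3/(\kappa^3\delta^2)$. There is a set $G$, independent of beliefs and omitting at most $2K\ln(2KB)$ worlds, such that for every agent $i$ in $G$:*

*(a) $A_i(\theta)\ge1-\delta$ whenever $\theta$ gives every signal pair in every world probability at least $\kappa$;*

*(b) $A_i(\theta)>0$ for every $\theta\in\mathbb R^k$, so truthful reporting is her unique best response whenever her posteriors $Q_1,\dots,Q_m$ are distinct.*

*These statements also hold if the mechanism is run on $G$ alone.*

PROOF. Given the assignment to blocks, the conversions are independent of each other and of world $w$. By Lemma 5.1, conditional on all of them succeeding, the outputs are independent and $C_{a,\ell}$ has law $Q_a$. This conditional law is the same for every assignment.

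Let $A_i(\theta)$ be the probability that all conversions succeed. This event is independent of the signals in world $w$ and is unaffected by agent $i$'s report. On it, her expected payment given $x_i$ and $x_j$ is (10). Otherwise her payment is constant. This proves (12).

Apply Lemma 4.5 with $\mathcal Y=[m]^2$, $r=2m$ and accuracy $\delta'=\kappa\delta/(2m)$. This gives the stated $K$ and a set $G$. Each block is distributed as the set $J$ in that lemma, and

$$\mathrm{TV}(T,T+\xi(c))=\mathrm{TV}\big(T+\tau_w(a,1),\,T+\tau_w(a,c)\big).$$

Under the hypothesis of (a), we have $Q_a(c)\ge\kappa$. By (11), each conversion then fails with probability at most $\delta'/\kappa$, averaged over the assignment. A union bound over the $2m$ blocks proves (a).

The vector $\theta=0$ satisfies the hypothesis of (a), so $A_i(0)>0$. There is thus a signal profile of the other worlds on which all conversions succeed with positive probability. The conversions do not use $\theta$, and every profile has positive probability under every $\theta$. This proves (b). □

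For fixed $m$, taking $\kappa=1/m^2$ and $\delta=1/2$ leaves $O(k\log(2kB))$ exceptional worlds. The condition that posteriors be distinct is stochastic relevance, which classical peer prediction also needs for strictness.

## 6. CONCLUSION

Learning the prior in minimal peer prediction does not require identical tasks. For log-linear priors with bounded integer features, reports on other tasks suffice for exact truthfulness, and the number of worlds without strict incentives is nearly linear in the number of features. For binary signals and two agents per world, conditional peer shadowing is optimal both in which worlds it serves and in the incentives it guarantees.

Three limitations suggest further work. First, our exact computations take time exponential in $k$. The Markov chain variant stays truthful, but we have no general bound on its incentives. Second, Proposition 4.8 shows that the form of the prior matters, and it is open which other families admit strict, exactly truthful mechanisms with few worlds. Our lower bounds use arbitrarily small belief changes, so the sample complexity under a fixed belief change bound is open as well. Third, we establish truthful reporting as an equilibrium, but do not show that it pays more than every equilibrium in which agents coordinate on the features.

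## REFERENCES

AXELROD, B., GARG, S., HAN, Y., SHARAN, V., AND VALIANT, G. 2024. On the Statistical Complexity of Sample Amplification. *Annals of Statistics 52*.

AZNAG, A., BOWERS, R., CUMMINGS, R., HARTLINE, J., VONALLMEN, M., AND WAGGONER, B. 2026. Sample Complexity of Peer Prediction. arXiv:2608.16838.

BESAG, J. AND CLIFFORD, P. 1989. Generalized Monte Carlo Significance Tests. *Biometrika 76*.

CANTOR, D. G. AND MILLS, W. H. 1966. Determination of a Subset from Certain Combinatorial Properties. *Canadian Journal of Mathematics 18*.

COX, D. R. 1958. The Regression Analysis of Binary Sequences. *Journal of the Royal Statistical Society, Series B 20*.

DASGUPTA, A. AND GHOSH, A. 2013. Crowdsourced Judgement Elicitation with Endogenous Proficiency. In *Proceedings of WWW'13*.

ERDŐS, P. AND RÉNYI, A. 1963. On Two Problems of Information Theory. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences 8*.

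KAIMANOVICH, V. A. AND VERSHIK, A. M. 1983. Random Walks on Discrete Groups: Boundary and Entropy. *Annals of Probability 11*.

KAMBLE, V., MARN, D., SHAH, N., PAREKH, A., AND RAMCHANDRAN, K. 2015. A Truth Serum for Large-Scale Evaluations. arXiv:1507.07045.

KONG, Y. 2020. Dominantly Truthful Multi-task Peer Prediction with a Constant Number of Tasks. In *Proceedings of SODA'20*.

KONG, Y. 2026. Limits of Finite-Sample Dependence Measures under Data Processing Inequality. arXiv:2606.14225.

LEHMANN, E. L. AND SCHEFFÉ, H. 1950. Completeness, Similar Regions, and Unbiased Estimation: Part I. *Sankhyā 10*.

LINDSTRÖM, B. 1965. On a Combinatorial Problem in Number Theory. *Canadian Mathematical Bulletin 8*.

LIU, Y. AND CHEN, Y. 2017. Machine-Learning Aided Peer Prediction. In *Proceedings of EC'17*.

MANDAL, D., LEIFER, M., PARKES, D. C., PICKARD, G., AND SHNAYDER, V. 2016. Peer Prediction with Heterogeneous Tasks. arXiv:1612.00928.

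MILLER, N., RESNICK, P., AND ZECKHAUSER, R. 2005. Eliciting Informative Feedback: The Peer-Prediction Method. *Management Science 51*.

RADANOVIC, G., FALTINGS, B., AND JURCA, R. 2016. Incentives for Effort in Crowdsourcing Using the Peer Truth Serum. *ACM Transactions on Intelligent Systems and Technology 7*.

SCHOENEBECK, G. AND YU, F.-Y. 2021. Learning and Strongly Truthful Multi-Task Peer Prediction: A Variational Approach. In *Proceedings of ITCS'21*.

SHNAYDER, V., AGARWAL, A., FRONGILLO, R., AND PARKES, D. C. 2016. Informed Truthfulness in Multi-Task Peer Prediction. In *Proceedings of EC'16*.

VON NEUMANN, J. 1951. Various Techniques Used in Connection with Random Digits. *National Bureau of Standards Applied Mathematics Series 12*.

WITKOWSKI, J. AND PARKES, D. C. 2012. Peer Prediction Without a Common Prior. In *Proceedings of EC'12*.

WITKOWSKI, J. AND PARKES, D. C. 2013. Learning the Prior in Minimal Peer Prediction. In *Proceedings of the 3rd Workshop on Social Computing and User Generated Content (SC'13)*.

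YU, F.-Y. AND ZHANG, Y. 2026. Speakeasy: Auditing Cheap Signals in Peer Prediction. arXiv:2612.31719.

ZHANG, Y., PANG, J., ZHU, Z., AND LIU, Y. 2025. Evaluating LLM-Contaminated Crowdsourcing Data Without Ground Truth. In *Proceedings of NeurIPS'25*.

ZHENG, S., YU, F.-Y., AND CHEN, Y. 2021. The Limits of Multi-task Peer Prediction. In *Proceedings of EC'21*.
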